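# A Sharp Threshold for the DINA Joint MLE with Many Rare Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint maximum likelihood estimator (MLE) of Gu and Xu (2023) estimates the attribute profiles of $N$ subjects together with the $Q$-matrix of $J$ items. Its consistency theory requires all $2^K$ profiles to occur, which limits the number of attributes to $K\le\log_2N$. We determine how far $K$ can grow in the DINA model. We assume independent attributes with prevalences in $[p,1-p]$, a sparse balanced $Q$-matrix with a constant share of single-attribute items, constant signal and noise levels, and logarithmic size conditions.

The joint MLE recovers both latent matrices exactly once $\min(N,J)/K\ge p^{-C}e^{(\log 2)^2/p}$. The exponential factor cannot be improved. If all prevalences equal a small $p$, $K\ge p^{-C}$, and the ratio lies between $p^{-C}$ and $p^{C}e^{(\log 2)^2/p}$, then the joint MLE misclassifies all but an $O(p)$ fraction of the subjects. The obstruction is a fit that compresses the true attributes into a Bloom filter and spends the saved attributes on noise. Bounding the row sums of the fitted $Q$-matrix restores exact recovery throughout this range. The same exponential factor determines how many misspecified items the estimator tolerates.

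## 1 Introduction

**Joint Estimation with Many Attributes.** A structured latent attribute model explains binary responses through two binary matrices. The $N\times K$ matrix $A$ records which subjects possess which attributes. The $J\times K$ matrix $Q$ records which items require them. In the DINA model (Junker and Sijtsma, 2001), a subject has the higher of two success probabilities on an item exactly when all its required attributes are present.

Gu and Xu (2023) maximize the likelihood over both matrices and prove consistency as $N$, $J$ and $K$ diverge. They assume that every profile has sample frequency at least a constant times $2^{-K}$. Under their assumptions, the DINA fit needs no constraint on the row sums of $Q$. They also give conditions under which this fit recovers $A$ when the data follow a richer model.

The frequency assumption is restrictive in the applications that motivate joint estimation. For example, Liu, Xu and Gu (2026) invoke this theory in an analysis of 2,765 language models with $K=28$, where most profiles are necessarily absent. The assumption also excludes a growing number of rare attributes, however large $N$ is. We ask how much of this restriction belongs to the proof and how much to the estimator.

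**Earlier Work.** Lin and Xu (2026) study population identifiability of Boolean factor models, including DINA. Gu, Huang and Xu (2026) prove exact recovery for a spectral method in an additive model, using subjects who possess a single attribute. For noiseless matrices, DeSantis et al. (2020) relate uniqueness of Boolean factorizations to permutation submatrices, and Pourmoradnasseri and Theis (2017) study the Boolean rank of random matrices. These results do not locate the limit of the joint MLE.

Our tools come from hashing and group testing. The compression is that of Bloom (1970). The converse uses the correlation and averaging argument for "disguised" items of Aldridge (2019); see also Mézard and Toninelli (2011). Coja-Oghlan et al. (2021) and Bay, Price and Scarlett (2022) iterate this argument to obtain sharp group testing bounds, and the constant $(\log2)^2$ is familiar from that literature. Those converses concern designs with fewer tests than items. In our problem the two numbers are equal, the design is chosen after seeing the data, and errors of both signs are allowed. We prove a stability inequality, Lemma 2, to handle this case.

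**Our Contributions.** We work with independent attributes whose prevalences lie in $[p,1-p]$, under the regularity conditions of Section 3.

1. We prove exact recovery when $\min(N,J)/K\ge p^{-C}e^{(\log2)^2/p}$ and $J/K\gg\log(NJ)$. For fixed $p$, this allows $K$ to be linear in $N$ and nearly linear in $J$.
2. We prove a matching lower bound for the joint MLE, up to a power of $p$, when all prevalences equal a small $p$ and $K$ exceeds a power of $1/p$. For an estimator with bounded row sums, a ratio polynomial in $1/p$ suffices. Omitting the row-sum constraint therefore has an exponential cost.
3. In the same rare-attribute setting, we show that the fraction of non-DINA items that the joint MLE can tolerate is $e^{-(\log2)^2/p}$, up to a power of $p$.

Section 2 defines the estimators. Section 3 states the threshold, and Section 4 treats misspecification. Section 5 gives a discussion. All proofs are in the Supplement.

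## 2 Setup of the Model and the Estimators

**The DINA Model.** We identify each row $q_j$ of $Q$ with a subset of $[K]$, and call item $j$ *pure* if $|q_j|=1$. The ideal response matrix $\Xi=\Xi(A,Q)$ has entries
$$\xi_{ij}=\prod_{k\in q_j}a_{ik},$$
where an empty product equals one. Given $A$, the responses $r_{ij}$ are independent Bernoulli variables, with mean $\theta_j^+$ if $\xi_{ij}=1$ and $\theta_j^-$ otherwise.

**The Two Estimators.** Let $\ell_j(\xi',\vartheta)$ be the log-likelihood of item $j$ under an ideal response column $\xi'$ and parameters $\vartheta=(\vartheta^-,\vartheta^+)$. Define
$$\ell(\Xi')=\sum_{j=1}^J\ \max_{0\le\vartheta^-\le\vartheta^+\le1}\ell_j(\xi'_j,\vartheta).$$
A *joint MLE* is any maximizer $(\hat A,\hat Q)$ of $\ell(\Xi(A',Q'))$ over $A'\in\{0,1\}^{N\times K}$ and $Q'\in\{0,1\}^{J\times K}$. This is the two-parameter estimator of Gu and Xu, with the order constraint closed so that the maximum exists. A *capped MLE* maximizes the same function subject to $|q'_j|\le K_0$ for all $j$, where $K_0$ bounds the true row sums.

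Write $\|\cdot\|$ for the number of nonzero entries. We use three losses, each minimized over permutations of the fitted attributes:
$$L_A=\frac1N\sum_iI(\hat a_i\ne a_i),\qquad L_Q=\frac1J\sum_jI(\hat q_j\ne q_j),\qquad H_A=\frac{\|\hat A-A\|}{NK}.$$
The first two are the losses of Gu and Xu.

**Example 1 (A Bloom filter is a DINA model).** Assign to each true attribute $k$ a set $S_k$ of fitted attributes. Give subject $i$ the union of the $S_k$ with $a_{ik}=1$. Let item $j$ require the union of the $S_k$ with $k\in q_j$. Every ideal response equal to one is preserved. A zero can change only if the set of a missing attribute is covered by the sets of the attributes present.

At prevalence $p$, random sets drawn from $(1-\eta)K$ fitted attributes make this error occur with probability about $e^{-(1-\eta)(\log2)^2/p}$. Each of the remaining $\eta K$ attributes can reproduce an entire row or column of the data. Balancing this gain against the compression error suggests the threshold proved below.

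## 3 The Threshold for the Joint MLE

We consider a sequence of models with $K\to\infty$, along which $p\in(0,1/2]$ may vary. The constants $\tau>0$ and $K_0\ge1$ are fixed, and all other constants depend only on them. Logarithms are natural. "With high probability" means with probability tending to one.

**Assumption 1.** For every $j$, we have $\theta_j^-\ge\tau$, $\theta_j^+\le1-\tau$ and $\theta_j^+-\theta_j^-\ge\tau$.

**Assumption 2.** Every item satisfies $1\le|q_j|\le K_0$. Every attribute has at least $\tau J/K$ pure items and is required by at most $J/(\tau K)$ items.

**Assumption 3.** The $a_{ik}$ are independent, with $p\le\mathbb P(a_{ik}=1)\le1-p$. Moreover, $\log(NJ)=o(Np^{K_0+1})$.

Assumption 2 covers the block designs in the simulations of Gu and Xu. The estimators are not told which items are pure. Assumption 3 lets the prevalence depend on both $i$ and $k$, so it also covers attributes that are independent given a subject's ability, provided the conditional prevalences stay in $[p,1-p]$.

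Define
$$\Gamma=\frac{\min(N,J)}K,\qquad\kappa=\frac{(\log2)^2}{p}.$$
Up to a factor of two, $\Gamma$ is the number of responses per binary parameter.

**Theorem 1 (Recovery).** *There is a constant $C_0$ such that the following holds under Assumptions 1–3. Put $\Lambda=p^{-C_0}e^{\kappa}$ for the joint MLE and $\Lambda=p^{-C_0}$ for the capped MLE. If $\Gamma\ge\Lambda$, then with high probability every maximizer satisfies:*

*(a) $H_A\le\Lambda/\Gamma$;*

*(b) $(\hat A,\hat Q)=(A,Q)$ up to a common permutation of the attributes, provided also that $\log(NJ)=o(J/K)$.*

**Remark 1.** For fixed $p$, part (a) gives $H_A\to0$ whenever $K=o(\min(N,J))$. Part (b) allows $K=cN$ for a small constant $c$ if the test is long enough. Linear growth is the most one can have. If $K\ge\min(N,J)$, the data matrix is itself an ideal response matrix, and the joint MLE interpolates the noise.

The next theorem shows that the factor $e^\kappa$ is necessary. Its conditions involve a sufficiently large constant $C_1\ge C_0$ and a number $\eta$, which may vary along the sequence:
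$$\mathbb P(a_{ik}=1)=p\ \text{ for all }i,k,\qquad K\ge p^{-C_1},\qquad C_1p\log(1/p)\le\eta\le\tfrac12.\tag{1}$$

**Theorem 2 (Failure).** *Suppose Assumptions 1–3 and (1) hold, and*
$$p^{-C_1}\le\Gamma\le e^{(1-2\eta)\kappa}.$$
*Then, for a constant $c>0$, with high probability every joint MLE satisfies*
$$L_A\ge1-6p,\qquad \min(H_A,L_Q)\ge\frac{c\,\eta}{\log(1/\eta)}.$$

The smallest permitted $\eta$ gives failure throughout $p^{-C_1}\le\Gamma\le p^{C_1}e^\kappa$. The two theorems therefore match up to a power of $p$. For fixed $\eta$ and $p\to0$, the joint MLE gets a constant fraction of the entries of $A$ wrong. The estimator $\hat A=0$ gets only a fraction of about $p$ wrong.

**Corollary 1 (Sharp threshold).** *Suppose Assumptions 1–3 hold with all prevalences equal to $p\to0$. Suppose also that $\log(1/p)=o(\log K)$, $\log(NJ)=o(J/K)$, and $p\log\Gamma\to\gamma\in(0,\infty)$. Then the following hold with high probability.*

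*(a) If $\gamma>(\log2)^2$, the joint MLE recovers $(A,Q)$ exactly.*

*(b) If $\gamma<(\log2)^2$, the joint MLE has $L_A=1-o(1)$, and $H_A$ and $L_Q$ stay bounded away from zero.*

*(c) For every such $\gamma$, the capped MLE recovers $(A,Q)$ exactly.*

For instance, take $N=J=K^2$ and $p=x/\log N$. The joint MLE goes from misclassifying almost everyone to making no error as $x$ crosses $2(\log2)^2\approx0.96$.

**Remark 2.** The frequency assumption of Gu and Xu cannot be weakened to the requirement that every profile occurs. Take $K=\lfloor J^{1/4}\rfloor$, $p=1/(4\log J)$ and $N=\lceil p^{-2K}\rceil$. With high probability all $2^K$ profiles occur, and the other hypotheses of their Theorem 1 hold. Their bound on $L_A$ would be $J^{-1/8}$ up to logarithms. Theorem 2 shows that $L_A\to1$.

## 4 The Threshold for the Oversimplified Joint MLE

Now suppose that $\omega J$ of the multi-attribute items follow some other response model, while the remaining items follow DINA. We still compute the DINA joint MLE, which Gu and Xu call the oversimplified joint MLE. One alternative is a DINO item, whose ideal response is $\max_{k\in q_j}a_{ik}$. Below, Assumption 1 is imposed on the DINA items, and in part (b) also on the DINO items.

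**Theorem 3 (Tolerance to misspecification).** *Under Assumptions 1–3, the following hold with high probability for every oversimplified joint MLE.*

*(a) If $\Gamma\ge\Lambda=p^{-C_0}e^\kappa$, then $H_A\le\Lambda(\omega+1/\Gamma)$, whatever model the non-DINA items follow.*

*(b) Suppose (1) holds and $\Gamma\ge e^\kappa$. Let the non-DINA items be two-attribute DINO items, divided equally among $\lfloor\eta K\rfloor$ disjoint pairs of attributes. If $\omega\ge e^{-(1-2\eta)\kappa}$, then $L_A\ge1-6p$ and $H_A\ge c\eta p$ for a constant $c>0$.*

Thus the error relative to prevalence, $H_A/p$, vanishes when $\omega+1/\Gamma=o(p^{C_0+1}e^{-\kappa})$. A fraction $p^{-C_1}e^{-\kappa}$ of DINO items already suffices to misclassify all but a fraction $6p$ of the subjects. Part (b) places no upper bound on $N$ or $J$, so more data do not remove this failure.

## 5 Discussion

For rare independent attributes, the number of attributes that the DINA joint MLE can recover is $\min(N,J)e^{-(\log2)^2/p}$, up to a power of $p$ and subject to the stated size conditions. The limit arises because long conjunctions can store rare attributes in fewer coordinates than the true model uses. In the correctly specified model, a bound on the row sums of $Q$ removes the exponential factor.

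Our results concern global maximizers, and a local search started near the truth may behave differently. The powers of $p$ are not optimized, so the lower bounds make no numerical prediction at moderate prevalences. Theorem 1 also does not contain the theorem of Gu and Xu, which allows vanishing signal and deterministic profiles. The exact polynomial factor in the threshold remains open.

# Supplement: Technical Proofs

## S.1 Notation and Lemmas

The constants $c,C>0$ may change between occurrences. We choose $C_0$ and then $C_1$ last. Under (1), a large $C_1$ makes $p$ and $p/\eta$ small, and makes $K$ and $e^{\eta\kappa}$ exceed any required power of $1/p$.

Write $A_k$ for column $k$ of $A$, and $h$ for the binary entropy function. Put
$$M=\max(N,J),\quad m=\lceil\tau J/K\rceil,\quad n=\lceil Np^{K_0+1}/2\rceil,\quad\rho=\tau^3/24,\quad c_1=\tau^2/16.$$
Note that $NJ=\Gamma KM$, $m\ge\tau\Gamma$, $K\le J$ and $\log(NJ)=o(n)$.

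By Chernoff's inequality and a union bound, with high probability
$$\#\{i:\ a_{il}=1\text{ for all }l\in q,\ a_{ik}=0\}\ge n\quad\text{whenever }|q|\le K_0\text{ and }k\notin q.\tag{S.1}$$
In particular, each column of $\Xi$ has at least $n$ zeros and $n$ ones. Let $\mathcal E$ be the event that, for every item, the response frequencies in these two classes are within $\rho$ of $\theta_j^-$ and $\theta_j^+$. Hoeffding's inequality gives $\mathbb P(\mathcal E)\to1$.

For a candidate ideal response matrix $\Xi'$, define
$$G(\Xi')=\ell(\Xi')-\ell(\Xi),\qquad d_j=\min\{n,\|\xi'_j-\xi_j\|\},\qquad D(\Xi')=\sum_jd_j.$$
We always have $\|\xi'_j-\xi_j\|\le(N/n)d_j$. Call item $j$ *bad* if $d_j\ge n/4$, and *good* otherwise. There are at most $4D/n$ bad items. An item with an empty fitted row is bad.

**Lemma 1.** *On (S.1), for all sufficiently late models in the sequence, every fixed $\Xi'$ satisfies*
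$$\mathbb E\big[e^{G(\Xi')/2}I(\mathcal E)\mid A\big]\le e^{-c_1D(\Xi')}.$$

The proof uses only Assumption 1 and the sizes of the two classes. It therefore also applies to any subset of the items, and to DINO items whose classes have size at least $n$.

Let $\mathcal F$ be a family of candidates determined by $A$, and let $z\to\infty$. By Markov's inequality, with high probability
$$G(\Xi')/2+c_1D(\Xi')\le\log|\mathcal F|+z\quad\text{for all }\Xi'\in\mathcal F.\tag{S.2}$$
There are at most $2^{(N+J)K}$ candidates in total. Hence, with high probability, all of them satisfy
$$G/2+c_1D\le2KM.\tag{S.3}$$

The next lemma is the main combinatorial step. Let $\mathcal T=(T_1,\dots,T_L)$ be a list of subsets of a finite set $V$.

- The *degree* of $k\in V$ is the number of members containing it.
- $\mathcal C(\mathcal T)$ is the set of $x\in\{0,1\}^V$ whose zero set is a union of members, possibly the empty union.
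- $\nu(\mathcal T)$ is the largest size of a set $U\subseteq V$ such that each $k\in U$ has a member $T$ with $T\cap U=\{k\}$.

Put $\alpha=p/8$. In the unrestricted case put $\lambda=p^5e^{-\kappa}/108$. In the capped case, where all degrees are at most $K_0$, put $\lambda=p^{K_0+1}/(2K_0+2)$. In both cases $\lambda\le p/4$, and we set $w=\lambda/4$.

**Lemma 2 (Stability).** *Let $a\in\{0,1\}^V$ have independent coordinates with means in $[p,1-p]$. With $\operatorname{dist}$ denoting Hamming distance,*
$$\mathbb E\,w^{\operatorname{dist}(a,\mathcal C(\mathcal T))}\le e^{-\lambda\varphi(\mathcal T)},\qquad\varphi(\mathcal T)=|V|-\alpha\nu(\mathcal T)-(1-\alpha)L.$$

**Lemma 3 (Rigidity of square factorizations).** *Suppose $N\ge64K/(p\lambda)$, and put $\Psi=Cp^{-3}/\lambda$. With high probability the following holds for every $X\in\{0,1\}^{N\times K}$, where $E=\|X-A\|$. There is a family $\mathcal B(X)$ of at most $e^{\Psi E}$ matrices, each within distance $\Psi E$ of $A$. Whenever $X=\Xi(A',S)$ with $S\in\{0,1\}^{K\times K}$, a column permutation of $A'$ belongs to $\mathcal B(X)$. In the capped case, only matrices $S$ with row sums at most $K_0$ are considered.*

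**Lemma 4 (Compression).** *Under (1), with high probability there is a pair $(A',Q')$ with $K-\lfloor\eta K\rfloor$ attributes such that*
$$\|\Xi(A',Q')-\Xi(A,Q)\|\le CNJe^{-(1-\eta)\kappa}.$$

**Lemma 5.** *Suppose (1) holds and $K\le N$. With high probability the following holds for every $A'$. If at least $pK$ attributes $k$ admit an $l\ne k$ with*
$$\#\{i:a_{ik}=1,\ a'_{il}=0\}<n/4,\tag{S.4}$$
*then $A'$ and $A$ agree in fewer than $6pN$ rows.*

The lemmas are proved in Section S.5.

## S.2 Proof of Theorem 1

We extract a square factorization from the pure items, and then count the candidates at each distance $D$. For large $C_0$, the hypothesis of Lemma 3 holds.

**Step 1: Part (a).** Given a candidate $(A',Q')$, choose for each $k$ a pure item $j_k$ of that attribute with the smallest $d_j$. Then $\sum_kd_{j_k}\le D/m$. Let $X$ consist of the fitted columns of these items. We have $X=\Xi(A',S)$ for a square submatrix $S$ of $Q'$, and
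$$E=\|X-A\|\le\frac{ND}{nm}.\tag{S.5}$$
After permuting the fitted attributes, Lemma 3 gives $A'\in\mathcal B(X)$ and $\|A'-A\|\le\Psi E$.

A maximizer has $G\ge0$, so $D\le CKM$ by (S.3). Hence $H_A\le C\Psi p^{-K_0-1}/\Gamma$, which proves (a).

**Step 2: Counting the choices of $A'$.** Fix $D$. The columns of $X$ with $d_{j_k}<n$ contain at most $D/m$ errors in total. There are at most $D/(mn)$ other columns. Thus $X$ has at most
$$(NK+1)^{D/m}\,(K2^N+1)^{D/(mn)}$$
possible values. Each leaves at most $e^{\Psi ND/(nm)}$ choices of $A'$, up to permutation.

**Step 3: Counting the choices of $Q'$.** Fix $A'$. Call column $k$ *poor* if $\|A'_k-A_k\|\ge n/(4K_0)$. The number $s$ of poor columns satisfies $s\le4K_0\Psi E/n$.

Suppose $k\in q'_j\setminus q_j$ is not poor. By (S.1), at least $n$ subjects have $\xi_{ij}=1$ and $a_{ik}=0$. At least $3n/4$ of them have $\xi'_{ij}=0$, so $j$ is bad. Therefore the fitted row of a good item lies in the union of $q_j$ and the poor columns.

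If $s=0$, a good item has $q'_j=q_j$. Otherwise $q'_j\subsetneq q_j$, and (S.1) supplies $n$ subjects who possess $q'_j$ but lack some $k\in q_j$. At least $3n/4$ of them have $\xi'_{ij}=1$, which makes $j$ bad.

The bad items and their rows can be chosen in at most $(J2^K+1)^{4D/n}$ ways. Whether $s=0$ or $s\ge1$, the good rows can be chosen in at most $2^{(K_0+1)sJ}$ ways. Also, (S.5) gives
$$sJ\le C\Psi p^{-2K_0-2}DK/N.$$

**Step 4: Part (b).** By Steps 2 and 3, the logarithm of the number of candidate matrices $\Xi'$ at distance $D$ is at most
$$CD\left\{\frac{\log(NJ)}m+\frac{\log J}n+\frac{\Psi p^{-2K_0-2}}\Gamma\right\}.$$
For large $C_0$, this is eventually at most $c_1D/2$.

Put $D_0=\min(m,n/4)$, which tends to infinity. By Lemma 1, the probability that $\mathcal E$ holds and some candidate with $D\ge D_0$ has $G\ge0$ is at most
$$o(1)+\sum_{D\ge D_0}e^{-c_1D/2}=o(1).$$
If $D<D_0$, then $X=A$, so $A'=A$ after permutation. There are then no poor columns and no bad items, and Step 3 gives $Q'=Q$. ∎

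## S.3 Proof of Theorem 2 and Corollary 1

We construct a fit with a large likelihood gain and show that no maximizer with a sparse attribute matrix can match it. The three error bounds follow from the density of $\hat A$.

**Step 1: A large gain.** Put $u=\lfloor\eta K\rfloor$. Start from the fit of Lemma 4, which leaves $u$ spare attributes.

Suppose $N\ge J$. For each $j\le u$, let spare attribute $j$ equal the response column of item $j$, and let item $j$ require only that attribute.

Suppose $N<J$. For each $i\le u$, give subject $i$ every fitted attribute except spare attribute $i$. Give all other subjects all spare attributes. Add spare attribute $i$ to the row of item $j$ exactly when $r_{ij}=0$.

In either case, $\xi'_{ij}=r_{ij}$ on a fixed block of $uM$ entries, and the fit is unchanged elsewhere. With high probability, at least $\tau uM/2$ entries of this block have $r_{ij}\ne\xi_{ij}$.

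Evaluate the likelihood at the item parameters that maximize it for the true $\Xi$. On $\mathcal E$, each of these entries gains at least $c$, and each compression error loses at most $C$. Consequently, for a constant $c_2>0$,
$$\max G\ge cuM-CNJe^{-(1-\eta)\kappa}\ge(c\eta-Ce^{-\eta\kappa})KM\ge c_2\eta KM.\tag{S.6}$$

By (S.3), every maximizer has $D\le CKM$. Its number of bad items is therefore at most
$$Cp^{-K_0-1}J/\Gamma\le p\tau J/2.\tag{S.7}$$

**Step 2: A sparse column can serve few items.** For $I\subseteq[N]$ with $|I|\ge N/2$, call item $j$ *eligible* if fewer than $n/4$ subjects in $I$ have $\xi_{ij}=1$. For fixed $I$ and $j$, this count has mean at least $n$. Thus eligibility has probability at most $e^{-n/8}$. These events are independent for items with disjoint true rows.

Let $v=\lceil16N/n\rceil$. The probability that some $I$ has $v$ eligible items with disjoint rows is at most $2^NJ^ve^{-vn/8}=o(1)$. Otherwise, a maximal disjoint family of eligible items covers at most $K_0v$ attributes, and every eligible item requires one of them. By Assumption 2, every $I$ then has at most $K_0vJ/(\tau K)\le pJ$ eligible items.

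Apply this to the zero set of any fitted column with at most $N/2$ ones. Every good item that requires this column is eligible.

**Step 3: Every maximizer is dense.** Put $\epsilon=c_3\eta/\log(1/\eta)$, where $c_3$ is a small constant. Let $\mathcal F$ consist of the candidates with $\|A'\|\le\epsilon NK$ and at most $pJ$ bad items.

There are at most $e^{h(\epsilon)NK}$ choices of $A'$, and each has at most $2\epsilon K$ columns with more than $N/2$ ones. Given $A'$, we can specify $Q'$ with

- $J$ bits for the set of bad items and $pJK$ bits for their rows;
- $2\epsilon JK$ bits for the entries in the dense columns;
- $pJK$ bits for the eligible entries in the other columns.

Hence $\log|\mathcal F|\le\{h(\epsilon)+2\epsilon+3p\}KM$. By (S.2) with $z=pKM$, every member of $\mathcal F$ has
$$G\le2\{h(\epsilon)+2\epsilon+4p\}KM<c_2\eta KM,$$
provided $c_3$ is small and $C_1$ is large. Comparing with (S.6) and (S.7), we conclude that every joint MLE has $\|\hat A\|>\epsilon NK$.

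**Step 4: The three losses.** Since $\eta\ge p$, condition (1) gives $\epsilon\ge c_3C_1p\ge8p$. With high probability $\|A\|\le2pNK$. Therefore $H_A\ge\epsilon/2$.

Fix any permutation of the fitted attributes, and designate $m$ pure items for each true attribute. Call $k$ *kept* if at least $m/2$ of its designated items have $\hat q_j=\{k\}$, and *lost* otherwise. Then
$$\sum_{k\text{ kept}}\|\hat A_k-A_k\|\le\frac{2ND}{nm}\le\frac{Cp^{-K_0-1}NK}\Gamma\le pNK.$$
The kept columns of $\hat A$ thus contain at most $3pNK$ ones. By Step 3, at least $\epsilon K/2$ attributes are lost. This gives $L_Q\ge\tau\epsilon/4$.

By (S.7), at most $pK$ attributes have $m/2$ or more bad designated items. So at least $\epsilon K/2-pK\ge pK$ attributes $k$ have a good pure item with $\hat q_j\ne\{k\}$. Its fitted row is nonempty and therefore contains some $l\ne k$. Because the item is good, (S.4) holds. Lemma 5 now gives $L_A\ge1-6p$. ∎

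For Corollary 1, note that $\Gamma=e^{(\gamma+o(1))/p}$ and $K$ eventually exceed every fixed power of $1/p$. Parts (a) and (c) follow from Theorem 1. Part (b) follows from Theorem 2 with a fixed $\eta>0$ satisfying $(1-2\eta)(\log2)^2>\gamma$. ∎

## S.4 Proof of Theorem 3

**Part (a).** The maximized log-likelihood of any item lies in $[-N\log2,0]$. At a maximizer, the gain over the DINA items alone is therefore at least $-\omega NJ\log2$. Applying (S.3) to these items gives $D\le CNJ(\omega+1/\Gamma)$, where $D$ sums over DINA items. Step 1 of Section S.2 uses only pure items, so it yields the claim.

**Part (b).** Define $G$ and $D$ relative to the true ideal responses, including the DINO columns. By Chernoff's inequality, the following hold with high probability:

- every column of $A$ has at most $2pN$ ones;
- for all $k\ne l$, at least $pN/2$ subjects have $(a_{ik},a_{il})=(1,0)$;
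- every ideal DINO column has between $1.5pN$ and $2.5pN$ ones.

In particular, Lemma 1 applies to all items.

**Step 1: Most DINO items are good.** Put $u=\lfloor\eta K\rfloor$. Fit the DINA items by Lemma 4, and use the $u$ spare attributes to store the $u$ disjunctions. This candidate has $G\ge-CNJe^{-(1-\eta)\kappa}$. Since $KM\le NJe^{-\kappa}$, (S.3) shows that every maximizer has
$$D\le CNJe^{-(1-\eta)\kappa}\le Ce^{-\eta\kappa}\omega NJ.$$
It therefore has at most $\omega J/2$ bad items. Select $u'=\lceil u/2\rceil$ pairs and one good DINO item for each.

Fix any permutation of the fitted attributes. Each selected item has a nonempty fitted row. Every $l$ in that row satisfies (S.4) with a member $k\ne l$ of the pair. The pairs are disjoint and $u'\ge pK$, so Lemma 5 gives $L_A\ge1-6p$.

**Step 2: The entrywise error.** For every column $l$ used by a selected item, (S.4) gives
$$\|\hat A_l-A_l\|\ge pN/2-n/4\ge pN/4,\qquad\text{and hence}\qquad\|\hat A_l\|\le9\|\hat A_l-A_l\|.$$
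Suppose $\|\hat A-A\|\le c_4pNu$ for a small constant $c_4\le1/4$. The selected items then use at most $u$ columns, containing at most $9c_4pNu$ ones. So the selected pairs and their fitted ideal columns belong to a deterministic list of size at most
$$2^{u+u^2}\exp\{Nu\,h(9c_4p)\}.$$

Fix an element of this list. For its items to be good, each fitted column must have at most $3pN$ ones, and must share at least $pN$ ones with the true disjunction. The disjunctions have independent entries with means at most $2p$. This event therefore has probability at most
$$\{2^{3pN}(2p)^{pN}\}^{u'}\le p^{pNu/4}.$$

Choose $c_4$ so that $h(9c_4p)\le p\log(1/p)/10$. Since $u\le Ne^{-\kappa}$, we also have $(u+u^2)\log2\le pNu/10$. The union bound over the list tends to zero. Hence $H_A\ge c_4pu/K\ge c\eta p$. ∎

## S.5 Proofs of Technical Lemmas

**Proof of Lemma 1.** We use Hellinger affinities, as in Barron and Cover (1991). The affinity between Bernoulli laws with means $y$ and $y'$ is at most $e^{-(y-y')^2/2}$. Fix $j$ and put $x=\|\xi'_j-\xi_j\|$. On $\mathcal E$, we bound the contribution of item $j$ to $e^{G/2}$ by a function of its responses with expectation at most $e^{-c_1d_j}$. Independence across items then proves the lemma.

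Suppose $x<\rho n$. Moving $x$ subjects changes each class frequency by at most $x/(n-x)\le2\rho$. On $\mathcal E$, the frequencies $\vartheta$ under $\xi'_j$ are thus within $3\rho$ of $\theta_j$. They are correctly ordered and maximize the likelihood. The contribution to $G$ is at most
$$\ell_j(\xi'_j,\vartheta)-\ell_j(\xi_j,\vartheta)\le\ell_j(\xi'_j,\theta_j)-\ell_j(\xi_j,\theta_j)+12\rho x/\tau,$$
because only $x$ terms differ and each logarithm has derivative at most $2/\tau$ in absolute value. The exponential of half the right side has expectation at most $e^{-\tau^2x/2+6\rho x/\tau}=e^{-\tau^2x/4}$.

Suppose $x\ge\rho n$. The maximizing parameters are the two class frequencies or the pooled frequency. They belong to a fixed set of at most $2(N+1)^2$ pairs with $\vartheta^-\le\vartheta^+$. For any such pair, threshold the fitted probabilities at $(\theta_j^-+\theta_j^+)/2$. The result is $\xi'_j$, the zero vector or the all-one vector. Each differs from $\xi_j$ in at least $d_j$ positions, and at those positions the fitted and true probabilities differ by at least $\tau/2$.

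Sum the square roots of the likelihood ratios against $(\xi_j,\theta_j)$ over these pairs. The sum bounds the contribution to $e^{G/2}$ and has expectation at most $2(N+1)^2e^{-\tau^2d_j/8}$. This is eventually at most $e^{-c_1d_j}$, since $d_j\ge\rho n\gg\log N$. ∎

**Proof of Lemma 2.** Write $F(\mathcal T)$ for the expectation, and use induction on $|V|$. Discarding empty members leaves $F$ unchanged and increases $\varphi$, so we discard them throughout. We may assume $\varphi=\varphi(\mathcal T)>0$, since otherwise the claim is trivial. This also settles $V=\varnothing$.

For $W\subseteq V$, let $\mathcal T-W$ be the list of nonempty sets $T\setminus W$ on $V\setminus W$. Let $\mathcal T/k$ be the list of members not containing $k$, on $V\setminus\{k\}$. Neither operation increases $\nu$ or any degree.

If $x\in\mathcal C(\mathcal T)$, its restriction lies in $\mathcal C(\mathcal T-W)$. If also $x_k=1$, its restriction to $V\setminus\{k\}$ lies in $\mathcal C(\mathcal T/k)$. When $a_k=1$, a nearest $x$ either has $x_k=1$ or makes an error at $k$. With $p_k=\mathbb P(a_k=1)$, it follows that
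$$F(\mathcal T)\le(1-p_k+p_kw)F(\mathcal T-k)+p_kF(\mathcal T/k).\tag{S.8}$$
We use $1-e^{-y}\ge y/2$ for $0\le y\le1$, and distinguish four cases.

*Case 1: $\{k\}$ is a member and $k$ has degree one.* Any set $U$ admissible in the definition of $\nu(\mathcal T-k)$ can be enlarged by $k$. Thus $\nu(\mathcal T-k)\le\nu(\mathcal T)-1$ and $\varphi(\mathcal T-k)\ge\varphi$. Hence $F(\mathcal T)\le F(\mathcal T-k)\le e^{-\lambda\varphi}$.

*Case 2: $\{k\}$ is a member and $k$ has degree at least two.* The two operations remove at least one and at least two members, respectively. So $\varphi(\mathcal T-k)\ge\varphi-\alpha$ and $\varphi(\mathcal T/k)\ge\varphi+1-2\alpha$. By (S.8) and induction,
$$e^{\lambda\varphi}F(\mathcal T)\le e^{\lambda\alpha}\big\{1-p_k\big(1-w-e^{-\lambda(1-\alpha)}\big)\big\}\le e^{\lambda\alpha}(1-p\lambda/8)\le1.$$

*Case 3: some $k$ has degree at least $5/p$.* Now $\varphi(\mathcal T-k)\ge\varphi-1$ and $\varphi(\mathcal T/k)\ge\varphi-1+4/p$. Therefore
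$$e^{\lambda\varphi}F(\mathcal T)\le e^\lambda\big\{1-p_k\big(1-w-e^{-4\lambda/p}\big)\big\}\le e^\lambda(1-\lambda)\le1.$$

*Case 4: every member has size at least two, and every degree is below $5/p$.* We will choose $k\in V$ and a nonempty $T'\subseteq T\setminus\{k\}$ for each member $T\ni k$. Let $W$ be the union of $\{k\}$ and these sets. Let $\mathcal O$ be the event that $a_k=0$ and every $T'$ contains a one of $a$.

On $\mathcal O$, no $x\in\mathcal C(\mathcal T)$ agrees with $a$ on $W$, because $x_k=0$ forces some member containing $k$ to consist of zeros. Since $\mathcal O$ depends only on coordinates in $W$, induction gives
$$F(\mathcal T)\le\{1-(1-w)\mathbb P(\mathcal O)\}F(\mathcal T-W)\le e^{-\mathbb P(\mathcal O)/2+\lambda|W|}e^{-\lambda\varphi}.$$
It remains to arrange that $\mathbb P(\mathcal O)\ge2\lambda|W|$.

In the capped case, take any $k$ and let each $T'$ be a singleton. Then $|W|\le K_0+1$ and $\mathbb P(\mathcal O)\ge p^{K_0+1}$, as required.

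In the unrestricted case, we choose $k$ by Aldridge's averaging argument. For $d\ge2$, put $y=(1-p)^{d-1}$ and $g(d)=-\log(1-y)$. Then $d-1\le p^{-1}\log(1/y)$ and $g(d)\le\log(1/p)$. The standard inequality $\log y\,\log(1-y)\le(\log2)^2$ gives
$$d\,g(d)\le\kappa+\log(1/p).$$
Since $\varphi>0$, we have $L<|V|/(1-\alpha)$. Averaging over $V$ yields a $k$ with
$$\sum_{T\ni k}g(|T|)\le\frac{\kappa+\log(1/p)}{1-\alpha}\le\kappa+\log(1/p)+1.$$

Put $d_0=\lceil1.5p^{-2}\rceil$, so that $(1-p)^{d_0}\le p/10$. Take $|T'|=\min(|T|-1,d_0)$. Then $|W|\le1+5d_0/p\le9p^{-3}$, and $T'$ contains a one with probability at least $(1-p/10)e^{-g(|T|)}$.

Increasing events in independent coordinates are positively correlated (Harris, 1960). Hence
$$\mathbb P(\mathcal O)\ge p\,(1-p/10)^{5/p}\,e^{-\kappa-\log(1/p)-1}\ge p^2e^{-\kappa}/6\ge2\lambda|W|.\qquad∎$$

**Proof of Lemma 3.** Associate with $S$ the list $T_l=\{k:s_{kl}=1\}$ for $l\in[K]$. Every row of $\Xi(A',S)$ lies in $\mathcal C(\mathcal T)$. Put $t=K-\nu(\mathcal T)$, so that $\varphi(\mathcal T)=\alpha t$.

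We first bound $t$. For a fixed list with $t\ge1$, Lemma 2 and Markov's inequality give
$$\mathbb P\left\{\sum_i\operatorname{dist}(a_i,\mathcal C(\mathcal T))\le\frac{\lambda\alpha tN}{2\log(1/w)}\right\}\le e^{-\lambda\alpha tN/2}\le e^{-4tK}.$$
Up to order, there are at most $2^{3tK}$ such lists. To specify one, give the set $U$ of size $K-t$, the parts outside $U$ of its $K-t$ witnessing members, and the other $t$ members. The union bound over all lists and all $t\ge1$ is at most $\sum_{t\ge1}e^{-tK}=o(1)$. Since $\log(1/w)\le C/p$, with high probability every factorization $X=\Xi(A',S)$ satisfies
$$tN\le CE/(p^2\lambda).\tag{S.9}$$

Next, a *rectangle* is a product of a set of subjects and a set of attributes. There are at most $2^{2tN}$ unions of $t$ rectangles. For a fixed such union $Z$, the probability that $A$ has fewer than $p|Z|/2$ ones in $Z$ is at most $e^{-p|Z|/8}$. So with high probability, for all $t\ge1$, every such $Z$ with $|Z|\ge32tN/p$ contains at least $p|Z|/2$ ones of $A$.

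Now permute the fitted attributes so that the $U\times U$ submatrix of $S$ is the identity. Define
$$Z=\{(i,k):\ k\in U,\text{ and }s_{kl}=1,\ a'_{il}=0\text{ for some }l\notin U\}.$$
This is a union of $t$ rectangles, and it is empty if $t=0$. Since $X$ vanishes on $Z$, at most $E$ ones of $A$ lie in $Z$. Thus
$$|Z|\le(2E+32tN)/p\le Cp^{-3}E/\lambda.$$

In the columns indexed by $U$, the matrices $A'$ and $X$ agree outside $Z$. Therefore $\|A'-A\|\le E+|Z|+tN\le\Psi E$.

Finally, given $X$, the permuted $A'$ is determined by $t$, the set $U$, the $t$ remaining columns of $A'$ and of $S$, and the entries of $A'$ on $Z$. For each $t$ allowed by (S.9), this gives at most $K^t2^{t(N+K)}\exp(Cp^{-3}E/\lambda)$ possibilities. The sum over these $t$ is at most $e^{\Psi E}$ when the constant in $\Psi$ is large enough. ∎

**Proof of Lemma 4.** We use the partitioned form of Bloom's construction. Put
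$$v=(1+p)pK,\qquad s=\lceil v/\log2\rceil+1,\qquad b=\lfloor(K-\lfloor\eta K\rfloor)/s\rfloor.$$
Then $s\le(1+2p)pK/\log2$, so $b\ge(1-\eta)(\log2)/p-3$.

A subject has more than $v$ attributes with probability at most $e^{-p^3K/3}$. Since $K\ge p^{-5}$ and $K\to\infty$, Markov's inequality shows that with high probability at most $Ne^{-\kappa}$ subjects do. Fix such an $A$.

Form $b$ disjoint blocks of $s$ fitted attributes, leaving any others unused. Let each $S_k$ contain one uniformly chosen element of each block, with all choices independent. Define $(A',Q')$ as in Example 1.

Suppose subject $i$ has at most $v$ attributes and lacks some $k\in q_j$. In each block, the element of $S_k$ is present in $a'_i$ with probability at most
$$1-(1-1/s)^v\le1-e^{-v/(s-1)}\le\tfrac12.$$
Hence $\xi'_{ij}=1$ with probability at most $2^{-b}\le8e^{-(1-\eta)\kappa}$. Entries with $\xi_{ij}=1$ are always preserved. The expected number of errors is at most $NJ(e^{-\kappa}+8e^{-(1-\eta)\kappa})$, so some choice of the sets $S_k$ achieves this bound. ∎

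**Proof of Lemma 5.** With high probability, every two columns of $A$ share at most $2p^2N$ ones. Let $I$ be the set of rows on which $A'$ and $A$ agree. If $k$ satisfies (S.4), then $A_k$ has at most $2p^2N+n/4\le3p^2N$ ones in $I$.

For a fixed $I$ with $|I|\ge6pN$, this has probability at most $e^{-3p^2N/4}$, independently across $k$. The probability that it occurs for some such $I$ and at least $pK$ attributes is at most $2^{N+K}e^{-3p^3NK/4}$. This tends to zero because $K\le N$ and $p^3K\ge4$. ∎
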